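# Sequential Multiple Testing with Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online procedures for controlling the false discovery rate (FDR) raise their significance levels as discoveries are reported. We ask how many rounds of such feedback they need. In the sparse generalized Gaussian model of Chen and Arias-Castro (2017), we find the selection boundary of the best FDR-controlling procedure that may revise its levels at $K$ scheduled times. These boundaries decrease strictly from that of Bonferroni to that of Benjamini and Hochberg. The curve that Chen and Arias-Castro obtained as a performance bound for LOND is exactly the case $K=1$. LOND itself attains the static boundary, a point they left open. When every outcome is reported with a delay, LOND loses the signals of an integer number of delay periods, and we compute the exact optimum over all procedures at every FDR level. On the static boundary of the normal model, $\log_2\log\log n+O(1)$ rounds are necessary and sufficient.

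## 1 Introduction

In online multiple testing, null hypotheses $\mathbb H_1,\mathbb H_2,\dots$ are examined in turn, and $\mathbb H_i$ is rejected when its P-value $P_i$ is at most a level $\alpha_i$ computed from earlier outcomes. Chen and Arias-Castro (2017) studied two such procedures, LORD and LOND (Javanmard and Montanari, 2015). In their normal model, a fraction $n^{-\beta}$ of the first $n$ statistics have mean $\sqrt{2r\log n}$. They proved that LORD finds almost all the signals when $r>\beta$, as does the static method of Benjamini and Hochberg (1995), henceforth BH. For LOND they obtained the sufficient condition

$$r>\beta+(1-\sqrt r)^2, \tag{1}$$

and left open whether it can be improved.

Is there a testing problem for which (1) is the exact answer? We show that there is: it is the selection boundary when the levels may be revised *once*. This leads to the question of how many rounds of feedback FDR control requires. The question matters whenever tests take time and need their level in advance, as sequential trials and A/B tests do. We answer it with matching upper and lower bounds. The lower bounds cover all FDR-controlling procedures, including randomized ones that know the model and see the reported P-values in full.

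### 1.1 The risk of a procedure with limited feedback

Test $i$ starts at time $i$, and its P-value is reported at a time $e_i>i$. A *procedure* chooses $\alpha_i\in[0,1]$ as a function of $(P_j:e_j\le i)$ and of an independent random seed $U$. We focus on two reporting schedules.

* **$K$ looks.** The statistician fixes nonrandom times $0=n_0\le n_1\le\dots\le n_K\le n_{K+1}=n$, and $e_i=n_l+1$ for $n_{l-1}<i\le n_l$.
* **Delay $L$.** Here $e_i=i+L$. The usual online setting is $L=1$.

Let $\mathscr R_m$ and $\mathscr F_m$ index the rejected and the false null hypotheses in $[m]=\{1,\dots,m\}$. With $0/0=0$, the false discovery and false non-discovery rates are

$$\mathrm{FDR}_m=\mathbb E\,\mathrm{FDP}_m,\qquad \mathrm{FDP}_m=\frac{|\mathscr R_m\setminus\mathscr F_m|}{|\mathscr R_m|},\qquad \mathrm{FNR}_m=\mathbb E\,\frac{|\mathscr F_m\setminus\mathscr R_m|}{|\mathscr F_m|}.$$

The risk is $\mathrm{FDR}_n+\mathrm{FNR}_n$. A procedure is *valid at level $q$* if $\sup_m\mathrm{FDR}_m\le q$ whenever the P-values are independent and the null ones satisfy $\mathbb P(P_i\le t)\le t$ for all $t$.

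For a given model, $\mathrm{FNR}_n^*$ denotes the infimum of $\mathrm{FNR}_n$ over valid procedures. With $K$ looks, the infimum is also over the look times.

### 1.2 More related work

Online control of false discoveries goes back to Foster and Stine (2008). It was developed by Javanmard and Montanari (2015, 2018) and by Ramdas et al. (2017), who introduced LORD++.

The closest work on feedback is that of Zrnic, Ramdas and Jordan (2021), from whom we take the framework above. They give asynchronous and mini-batch versions of LOND, LORD++ and SAFFRON, study their error control, and document the loss of power by simulation. See also Tian and Ramdas (2019). We know of no earlier determination of the optimal power in that framework. The batching of Zrnic et al. (2020) is different, since there a level may depend on all the P-values of its own batch. Hao et al. (2026) prove a lower bound of another kind, for deterministic online rules facing a long run of nulls.

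In the static setting, the boundary $r=\beta$ for generalized Gaussian models is due to Arias-Castro and Chen (2017). Abraham, Castillo and Roquain (2024) found the minimax risk on that boundary. Genovese and Wasserman (2002) describe the BH threshold as a fixed point, and Ramdas (2026) runs finitely many steps of a smoothed fixed-point iteration for the sake of stability. Our results say that, at a vanishing FDR level, one round of feedback buys one step of the fixed-point iteration and no more. The question is similar in spirit to that of batched bandits (Perchet et al., 2016).

### 1.3 Content

Section 2 describes the methods, and Section 3 the model and its boundaries. Section 4 states the results on looks, on delays and on the critical case. The proofs are in Section 5.

## 2 Methods

### 2.1 The LOND method

Let $\lambda_i\propto 1/(i\log^2(i+1))$ with $\sum_i\lambda_i=q$. Let $D_i$ be the number of rejections among the tests $j$ with $e_j\le i$. LOND uses the levels

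$$\alpha_i=\lambda_i(D_i+1).$$

This is the asynchronous LOND of Zrnic et al. (2021), with the original $D_i+1$ in place of their $D_i\vee1$. It requires no knowledge of $n$ or of the signal. It is *budgeted*, by which we mean that

$$\sum_{j\le i}\alpha_j\le D_i+1\quad\text{for all } i. \tag{2}$$

### 2.2 LOND with a head start

The second method takes a horizon $n$ and a target level $t$, and assumes $q':=q-2/\log n>0$. Set

$$N=\lfloor n/\log n\rfloor,\qquad \tau_l=(l-1)(N+L),\qquad J_l=\{\tau_l+1,\dots,\tau_l+N\}. \tag{3}$$

With $K$ looks, put $L=0$ in (3) and look at times $N,2N,\dots,KN$. Call the block $J_l$ *good* if at least $nt\log n$ of its P-values are at most $t$.

Draw $Z=\lceil U/q'\rceil$ with $U$ uniform on $(0,1)$. If $J_1,\dots,J_{Z-1}$ are all good, the *auxiliary rule* tests every $i\in(\tau_Z,n]$ at level $t$. It rejects nothing else. With $K$ looks, it rejects nothing at all when $Z>K+1$. The blocks it consults have always been reported by the time it needs them.

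The method rejects whatever is rejected by the auxiliary rule or by a separate run of LOND at FDR level $1/\log n$.

Two known ideas enter here. An error rate that is an expectation can be spent on a rare gamble (compare the trade of FDR for FNR in Abraham et al., 2024). A random starting time protects against an oblivious adversary (as in Drucker, 2013).

**Proposition 1.** *Both methods are valid at level $q$.*

## 3 Models

### 3.1 Asymptotically generalized Gaussian model

Let $\Phi$ be a continuous, strictly increasing distribution function, and let $\bar\Phi=1-\Phi$. We assume that $\Phi$ is asymptotically generalized Gaussian (AGG) with exponent $\gamma\ge1$, meaning that $x^{-\gamma}\log\bar\Phi(x)\to-1/\gamma$ as $x\to\infty$. The normal law has $\gamma=2$ and the double exponential has $\gamma=1$.

The pairs $(\theta_i,X_i)$ are IID. The indicator $\theta_i$ that $\mathbb H_i$ is false is Bernoulli$(\varepsilon)$. Given $\theta_i$, we have $X_i\sim\Phi(\cdot-\mu\theta_i)$, and $P_i=\bar\Phi(X_i)$. As in Chen and Arias-Castro (2017),

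$$\varepsilon=n^{-\beta},\qquad \mu=(\gamma r\log n)^{1/\gamma},$$

with $\beta\in(0,1)$ and $r>0$ fixed. The FDR level may depend on $n$, and satisfies

$$q\to q_0\in[0,1),\qquad q=n^{-o(1)}.$$

### 3.2 A hierarchy of boundaries

Define

$$h(a)=\big(a^{1/\gamma}-r^{1/\gamma}\big)_+^\gamma,\qquad a_1=1,\qquad a_{l+1}=\beta+h(a_l).$$

Informally, testing $n$ hypotheses at level $n^{-a}$ yields $n^{1-\beta-h(a)}$ true discoveries, and these pay for testing at level $n^{-\beta-h(a)}$.

For $a>r$ we have $h'(a)=(1-(r/a)^{1/\gamma})^{\gamma-1}\le1$. Hence $a-h(a)$ is nondecreasing, and

$$a_{l+1}\le a_l-(r-\beta)\quad\text{whenever } a_l\ge r. \tag{4}$$

Each $a_l$ is continuous and nonincreasing in $r$, so the equation $a_{K+1}=r$ has a unique solution $r=r_K$. At $r=\beta$ every $a_l$ exceeds $\beta$, so $r_K>\beta$. At $r=r_K$ we have $a_{K+2}=\beta<r$, so $r_{K+1}<r_K$. Together with (4), this gives

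$$1=r_0>r_1>r_2>\cdots\downarrow\beta .$$

For $r>\beta$, the *number of rounds* is

$$k=\#\{l\ge1:a_l>r\}=\#\{K\ge0:r_K>r\}<\infty .$$

The boundary $r_1$ solves $r=\beta+(1-r^{1/\gamma})^\gamma$. This is the LOND curve of Chen and Arias-Castro (2017).

* In the double-exponential model, $r_K=\beta+(1-\beta)/(K+1)$.
* In the normal model, $r_1=(1+\beta)^2/4$. For $\beta=0.2$ one finds $r_1=0.36$, $r_2\approx0.237$ and $r_3\approx0.204$.

## 4 Performance analysis

### 4.1 The performance with scheduled looks

**Theorem 1 (Selection boundary with $K$ looks).** *Consider the AGG model with $K\ge0$ looks, $K$ fixed. Then*

$$\mathrm{FNR}_n^*\to\begin{cases}0,& r>r_K,\\[2pt] \big(1-(K+1)q_0\big)_+,&\beta<r<r_K.\end{cases}$$

*In the first case the limit is attained by LOND with looks at $N,2N,\dots,KN$. In particular, if $q\to0$, then LOND has risk tending to $0$ when $r>r_K$, and every valid procedure has risk tending to $1$ when $r<r_K$.*

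Thus (1) is the exact boundary for one look. When $q\to0$, no fixed number of looks reaches the static boundary.

*Remark 1.* It matters that the looks are scheduled. The auxiliary rule consults the data only once, at the random time $\tau_Z$. With $L=0$, no cap on $Z$, $t=\varepsilon/\log^3n$ and $q=(\log n)^{-1/2}$, its risk tends to $0$ for every $r>\beta$. This follows from (9) below.

### 4.2 The performance of LOND under delay

**Theorem 2 (Exact performance of LOND).** *Consider the AGG model with delay $L$, where $L/n\to\rho\in[0,1]$. Let $r>\beta$, and if $\rho>0$ assume $r\notin\{r_0,r_1,\dots\}$. Then LOND has*

$$\mathrm{FNR}_n\to\min(1,k\rho),$$

*and no budgeted procedure has a smaller limit inferior. In particular, in the usual online setting with $q\to0$, LOND has risk tending to $0$ whenever $r>\beta$.*

The last sentence settles the question of Chen and Arias-Castro (2017). For $\rho>0$, the limit is a staircase in $r$: a stronger signal gains nothing until it crosses the next $r_K$.

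*Remark 2.* The upper bound uses only $\alpha_i\ge n^{-1-o(1)}(D_i+1)$ for $i\le n$. Asynchronous LORD++ (Zrnic et al., 2021, Algorithm 1), run with the weights $\lambda_i/q$ and initial wealth $q/2$, satisfies this and (2). Its FNR therefore has the same limit.

When durations vary, the cost is set by the shortest ones, however large the mean duration is.

**Corollary 1.** *Let $e_i=i+\lceil n\xi_i\rceil$, where the $\xi_i$ are IID, positive and independent of the data. Suppose that their law is fixed and that its support has left endpoint $\rho\in[0,1]$. Then the conclusions of Theorem 2 hold with this $\rho$. If $q\to0$, no valid procedure has a smaller limit inferior.*

### 4.3 The best performance under delay

Let $w_l=\min(1,l\rho)-\min(1,(l-1)\rho)$ be the limiting share of the stream that lies in the $l$-th delay period.

**Theorem 3 (Exact price of delay).** *In the setting of Theorem 2,*

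$$\mathrm{FNR}_n^*\to\sum_{l=1}^k w_l\,(1-lq_0)_+ .$$

*The limit is attained by LOND if $q_0=0$, and by LOND with a head start at $t=\varepsilon/\log^3n$ if $q_0>0$.*

So LOND is optimal among all valid procedures when $q\to0$. At a fixed level, the budget (2) has a cost, which can be large. Take $\rho=0.01$, $q=0.1$ and $r$ close enough to $\beta$ that $k\ge100$. Every budgeted procedure then has FNR tending to $1$, while $\mathrm{FNR}_n^*\to0.045$. The head start is tuned using $n$ and $\beta$, but its validity does not depend on the model being correct.

### 4.4 The performance on the static boundary

Now let $\Phi$ have density proportional to $\exp(-|x|^\gamma/\gamma)$ with $\gamma>1$, and take

$$\varepsilon=n^{-\beta},\qquad\mu=(\gamma\beta\log n)^{1/\gamma}+b,\qquad b\in\mathbb R\text{ fixed}. \tag{5}$$

For normal noise, the static minimax risk at this signal strength tends to $\bar\Phi(b)$ (Abraham et al., 2024, Theorem 1). Define

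$$\kappa_n=\frac{\log\log\log n}{\log\gamma}.$$

**Theorem 4 (Rounds needed for the sharp risk).** *Consider the model (5). Assume $q\kappa_n\to0$ and $\log(1/q)=O(\log\log n)$, as with $q=1/\log n$.*

1. *There is a constant $C_0$ with the following property. If $K\ge\kappa_n+C_0$, then LOND with $K$ suitably placed looks has $\mathrm{FNR}_n\to\bar\Phi(b)$, and $\mathrm{FNR}_n^*$ has the same limit. If $K\le\kappa_n-C_0$, then $\mathrm{FNR}_n^*\to1$.*
2. *Under a delay $L$ with $\kappa_nL/n\to\rho\in[0,\infty]$, both $\mathrm{FNR}_n^*$ and the FNR of LOND tend to $1-(1-\rho)_+\Phi(b)$.*

At such levels, the sharp static risk is attainable if and only if $L=o(n/\log\log\log n)$.

## 5 Proofs

A non-null P-value has distribution function $F(t)=\bar\Phi(\bar\Phi^{-1}(t)-\mu)$. Since $\alpha_i$ is independent of $(\theta_i,P_i)$, the power of test $i$ is $\pi_i=\mathbb E\,F(\alpha_i)$.

Replacing the denominator $|\mathscr F_n|$ by $n\varepsilon$ changes the false non-discovery proportion by at most $\big|1-|\mathscr F_n|/(n\varepsilon)\big|$, whose mean is at most $(n\varepsilon)^{-1/2}$. Therefore, uniformly over procedures,

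$$\mathrm{FNR}_n=1-\frac1n\sum_{i=1}^n\pi_i+o(1). \tag{6}$$

An AGG law need not make $F$ concave, so we also use

$$F^*(t)=t\sup_{t\le u\le1}\frac{F(u)}u\ \ge F(t).$$

**Lemma 1.** *Let $\mu\sim(\gamma r\log n)^{1/\gamma}$ and $t=n^{-a+o(1)}$ with $a>0$. Then $F(t)$ and $F^*(t)$ both equal $n^{-h(a)+o(1)}$. If $a<r$, then $F(t)\to1$.*

*Proof.* The AGG property gives

$$\bar\Phi^{-1}(t)-\mu=(a^{1/\gamma}-r^{1/\gamma}+o(1))(\gamma\log n)^{1/\gamma}.$$

The claims on $F$ follow for $a\ne r$, and then for $a=r$ by monotonicity.

For $F^*$, fix $\delta>0$ and a finite grid $0=g_0<g_1<\cdots$ of $[0,a+\delta]$ with mesh at most $\delta$. For large $n$, the intervals $[n^{-g_{j+1}},n^{-g_j}]$ cover $[t,1]$. On the $j$-th interval,

$$F(u)/u\le n^{g_j-h(g_j)+\delta+o(1)}\le n^{a-h(a)+2\delta+o(1)},$$

because $g-h(g)$ and $h(g)$ are both nondecreasing. Let $\delta\to0$. ∎

### 5.1 Proof of Proposition 1

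For LOND the argument is the standard one. If $i\le m$ is rejected, then $|\mathscr R_m|\ge D_i+1$. Moreover $D_i$ is independent of $P_i$. So

$$\mathrm{FDR}_m\le\sum_{i\in[m]\setminus\mathscr F_m}\mathbb E\,\frac{\mathbb I\{P_i\le\lambda_i(D_i+1)\}}{D_i+1}\le\sum_i\lambda_i=q.$$

For the auxiliary rule it suffices to consider $m\le n$. Let $l^*$ be the first $l$ such that $J_l$ is not good or is not contained in $[m]$. This index depends only on the P-values, so it is independent of $Z$. Let $V$ count the null P-values in $[n]$ that are at most $t$, so that $\mathbb EV\le nt$. There are three cases.

* If $Z>l^*$, then $J_{l^*}$ is not good or $\tau_Z>m$. Nothing in $[m]$ is rejected.
* If $Z<l^*$, then either the rule is switched off or it makes at least $nt\log n$ rejections in $J_Z\subset[m]$. Hence $\mathrm{FDP}_m\le V/(nt\log n)$.
* The event $Z=l^*$ has probability at most $q'$.

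The auxiliary rule thus has $\mathrm{FDR}_m\le q'+1/\log n$. The FDP of a union of two rejection sets is at most the sum of their FDPs, so the combined method has $\mathrm{FDR}_m\le q'+2/\log n=q$. ∎

### 5.2 Growth of the levels (any valid procedure)

The next two propositions are not asymptotic, and they hold for any $F$ and $\varepsilon$.

**Proposition 2.** *Let $0=n_0\le\dots\le n_d\le n$, and call $I_l=(n_{l-1},n_l]$ the $l$-th stage. Suppose that the levels in $I_l$ are functions of $U,P_1,\dots,P_{n_{l-1}}$. Let $t_1,\dots,t_d\in(0,1]$ satisfy*

$$t_l\ge(\log n)\Big(\frac1n+2\varepsilon\sum_{j<l}F^*(t_j)\Big). \tag{7}$$

*If the procedure is valid at level $q$, then for all $l\le d$,*

$$\sum_{i\in I_l}\pi_i\le l\Big(q+\frac1{\log n}\Big)|I_l|+2nF^*(t_l).$$

*If the procedure is instead budgeted, the same bound holds with $q$ replaced by $\max_{l\le d}\sum_{j<l}t_j/t_l$.*

*Proof.* Let $\mathcal G_l$ be generated by $U$ and $(\theta_i,P_i)_{i\le n_l}$. The sum $A_l=\sum_{i\in I_l}\alpha_i$ is $\mathcal G_{l-1}$-measurable, and so are the events

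$$G_l=\{A_j\le nt_j\text{ for all }j\le l\},\qquad E_l=G_{l-1}\setminus G_l .$$

Thus $E_l$ is the event that stage $l$ is the first to overspend.

For all $\alpha\in[0,1]$ we have $F(\alpha)\le F^*(t)(1+\alpha/t)$. Therefore $\sum_{i\in I_l}F(\alpha_i)\le2nF^*(t_l)$ on $G_l$. Off $G_l$ this sum is at most $|I_l|$, and $G_l^c=E_1\cup\dots\cup E_l$. It remains to show that $\mathbb P(E_l)\le q+1/\log n$.

Let $T$ be the number of true discoveries in $[n_{l-1}]$. Given $\mathcal G_{j-1}$, stage $j$ contributes $\varepsilon\sum_{i\in I_j}F(\alpha_i)$ of them on average. Since $G_{l-1}\subset G_j$ for $j<l$,

$$\mathbb E[(T+1)\mathbb I_{G_{l-1}}]\le1+2n\varepsilon\sum_{j<l}F^*(t_j)\le\frac{nt_l}{\log n}. \tag{8}$$

Let $\mathbb Q$ be the law obtained from the model by making every hypothesis after $n_{l-1}$ null. It agrees with $\mathbb P$ on $\mathcal G_{l-1}$. It is a mixture of configurations with independent P-values, so $\mathbb E_{\mathbb Q}\mathrm{FDP}_n\le q$.

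Let $V$ be the number of rejections in $I_l$. Under $\mathbb Q$ these are all false, and the total number of true discoveries is $T$. Hence

$$\mathrm{FDP}_n\ge\frac V{V+T}\ge1-\frac{T+1}{V+1}.$$

Under $\mathbb Q$ and given $\mathcal G_{l-1}$, the variable $V$ is a sum of independent Bernoulli variables with total mean $A_l$. So on $E_l$,

$$\mathbb E_{\mathbb Q}\Big[\frac1{V+1}\,\Big|\,\mathcal G_{l-1}\Big]=\int_0^1\prod_{i\in I_l}(1-\alpha_is)\,ds\le\frac1{A_l}\le\frac1{nt_l}.$$

Combining this with (8) gives

$$q\ge\mathbb E_{\mathbb Q}[\mathrm{FDP}_n\,\mathbb I_{E_l}]\ge\mathbb P(E_l)-\frac1{\log n}.$$

For a budgeted procedure, $A_l\le1+T+V'$, where $V'$ counts the false discoveries in $[n_{l-1}]$. Here we use that no test of stage $l$ is reported within that stage, as is the case in all our applications. We have $\mathbb E[V'\mathbb I_{G_{l-1}}]\le n\sum_{j<l}t_j$. Markov's inequality and (8) then give $\mathbb P(E_l)\le1/\log n+\sum_{j<l}t_j/t_l$. ∎

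*Remark 3.* The proof needs FDR control only at time $n$, and only for statistics shifted by $0$ or $\mu$. The lower bounds for valid procedures in Section 4 hold under this weaker requirement.

### 5.3 Growth of the levels (LOND)

**Proposition 3.** *Let $J_1,\dots,J_d\subset[n]$ be sets of size $M$. Suppose that every test in $J_l$ has been reported when the first test in $J_{l+1}$ starts. Define*

$$u_1=\lambda_n,\qquad u_{l+1}=\tfrac12\lambda_nM\varepsilon F(u_l).$$

*If $J_d$ has been reported when test $i\le n$ starts, then LOND has*

$$\pi_i\ge F(u_{d+1})-\sum_{l=1}^d\exp\{-M\varepsilon F(u_l)/8\}.$$

*Proof.* The number of $j\in J_l$ with $\theta_j=1$ and $P_j\le u_l$ is binomial with mean $M\varepsilon F(u_l)$. By Chernoff's bound, it is at least half its mean except with probability $\exp\{-M\varepsilon F(u_l)/8\}$. Suppose that this holds for every $l\le d$.

All levels in $[n]$ are at least $u_1$. If all levels in $J_l$ are at least $u_l$, then the hypotheses just counted are rejected. Once they are reported, every level up to time $n$ is at least $u_{l+1}$. By induction, $\alpha_i\ge u_{d+1}$. ∎

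### 5.4 Proofs of Theorems 1–3 and Corollary 1

Let $r>\beta$. We first record three estimates.

**(a) Lower bound.** Define $t_1,\dots,t_k$ by equality in (7). By Lemma 1, (4) and induction,

$$t_l=n^{-a_l+o(1)},\qquad F^*(t_l)=n^{-h(a_l)+o(1)}\to0\qquad(l\le k).$$

By Proposition 2, for $l\le k$ and uniformly over valid procedures and stage boundaries,

$$\sum_{i\in I_l}(1-\pi_i)\ge(1-lq_0)_+|I_l|-o(n).$$

The exponents $a_1,\dots,a_k$ decrease strictly, so $t_j/t_l\to0$ for $j<l$. For budgeted procedures, the same bound therefore holds with $q_0$ replaced by $0$.

**(b) LOND.** Let $d\ge0$ be the first index with $a_{d+1}<r$. Then $d=k$ if $r\notin\{r_0,r_1,\dots\}$, and $d=k+1$ otherwise.

Apply Proposition 3 to the blocks (3), with $M=N$. Since $\lambda_n=n^{-1+o(1)}$, Lemma 1 gives $u_l=n^{-a_l+o(1)}$. For $l\le d$, (4) gives

$$M\varepsilon F(u_l)=n^{1-a_{l+1}+o(1)}\to\infty.$$

Also $F(u_{d+1})\to1$. So $\pi_i\to1$ uniformly over $\tau_{d+1}<i\le n$. With $K$ looks, this requires $d\le K$.

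**(c) The auxiliary rule.** Take $t=\varepsilon/\log^3n$, so that $F(t)\to1$. The number of non-null P-values at most $t$ in a block is binomial with mean $(1+o(1))n\varepsilon/\log n$. A block is good as soon as this number reaches $n\varepsilon/\log^2n$. By Chernoff's bound, it fails to be good with probability at most $e^{-n^c}$, for some $c>0$ and all large $n$.

Since $\mathbb P(Z\le l)=\min(1,lq')$,

$$\pi_i\ge\min(1,lq')F(t)-le^{-n^c}\qquad(\tau_l<i\le n). \tag{9}$$

With $K$ looks, this requires $l\le K+1$.

*Proof of Theorem 1.* If $r>r_K$, then $a_{K+1}<r$, so $d\le K$. Since $\tau_{d+1}=dN=o(n)$, (b) and (6) show that LOND has $\mathrm{FNR}_n\to0$.

If $\beta<r<r_K$, then $k\ge K+1$. Estimate (a) applies to all $K+1$ stages and gives

$$\liminf\mathrm{FNR}_n^*\ge(1-(K+1)q_0)_+.$$

When $q_0>0$, (9) with $l=K+1$ gives the matching upper bound. When $q_0=0$, the upper bound is trivial.

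The lower bound extends to $r\le\beta$. Indeed $F^*$ is nondecreasing in $\mu$, so the $t_l$ built for any $r'\in(\beta,r_K)$ still satisfy (7) and $F^*(t_l)\to0$. ∎

*Proof of Theorem 2.* By (b), LOND has power tending to $1$ beyond $\tau_{d+1}=dL+o(n)$. Under our assumptions $d\rho=k\rho$, so (6) gives $\limsup\mathrm{FNR}_n\le\min(1,k\rho)$.

The stages $n_l=\min(lL,n)$ meet the conditions of Proposition 2. By (a), every budgeted procedure, LOND included, has $\liminf\mathrm{FNR}_n\ge\sum_{l\le k}w_l=\min(1,k\rho)$. ∎

*Proof of Theorem 3.* With the same stages, (a) and (6) give the lower bound. For $q_0=0$, Theorem 2 gives the upper bound.

Let $q_0>0$. Since $\tau_l=(l-1)L+o(n)$, (9) gives power at least $\min(1,lq_0)-o(1)$ on all but $o(n)$ of the indices in $I_l$, for each $l\le k$. Beyond $kL+o(n)$, the run of LOND at level $1/\log n$ has power tending to $1$, by (b). We conclude with (6). ∎

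*Proof of Corollary 1.* For the lower bounds we may assume $\rho>0$. Every duration is then at least $L=\lceil n\rho\rceil$, so (a) applies once the $\xi_i$ are included in $U$.

For the upper bound, fix $\delta>0$ and let $p=\mathbb P(\xi_1\le\rho+\delta)>0$. Form the blocks (3) with $L=\lceil n(\rho+\delta)\rceil$. With probability tending to $1$, each of the first $d$ blocks contains $M=\lfloor pN/2\rfloor$ tests of duration at most $L$. Condition on the durations and apply Proposition 3 to these subsets. Since $M=n^{1-o(1)}$, the computation in (b) is unchanged. It gives $\limsup\mathrm{FNR}_n\le\min(1,d(\rho+\delta))$. Let $\delta\to0$. ∎

### 5.5 Proof of Theorem 4

The noise density is log-concave, so $F$ is concave and $F^*=F$. For $x\ge0$ we have $-\log\bar\Phi(x)=x^\gamma/\gamma+O(\log(2+x))$. Because $\gamma>1$, it follows that

$$\bar\Phi^{-1}(n^{-a})=(\gamma a\log n)^{1/\gamma}+o(1),\quad\text{uniformly over } a\in[\beta/2,2].$$

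This has two consequences. First,

$$F(t)\to\Phi(b)\quad\text{whenever } |\log(t/\varepsilon)|=O(\log\log n). \tag{10}$$

Second, uniformly over $z\in[0,1]$, we have $\bar\Phi^{-1}(n^{-\beta-z})-\mu=v+O(1)$, where

$$v=(\gamma\log n)^{1/\gamma}\big((\beta+z)^{1/\gamma}-\beta^{1/\gamma}\big).$$

Here $v^\gamma$ lies between two constant multiples of $z^\gamma\log n$. So there are constants $0<c\le1\le C$ such that, for large $n$,

$$e^{-C}n^{-Cz^\gamma}\le F(n^{-\beta-z})\le e^{C}n^{-cz^\gamma},\qquad z\in[0,1]. \tag{11}$$

**Step 1: $\kappa_n+O(1)$ rounds suffice.** Take the $u_l$ of Proposition 3 with $M=N$, and write $u_l=n^{-\beta-z_l}$.

For fixed $l$, Lemma 1 with $r=\beta$ gives $z_l\to a_l-\beta$. Since $\gamma>1$, we have $h(a)<a-\beta$ for $a>\beta$, so $a_l$ decreases strictly to $\beta$. In particular $u_2>u_1$ for large $n$, and the sequence $(u_l)$ is nondecreasing because $F$ is. Also $u_l\le\varepsilon$, since $n\lambda_n\le1$. Thus every $z_l$ lies in $[0,1]$.

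Let $\delta_n=\log\log n/\log n$. The assumption on $q$ gives $\log(1/(\lambda_nN))=O(\log\log n)$. After enlarging $C$, (11) yields

$$z_{l+1}\le Cz_l^\gamma+C\delta_n.$$

With $B=(2C)^{1/(\gamma-1)}$, this implies

$$Bz_{l+1}\le\max\{(Bz_l)^\gamma,\,2BC\delta_n\}.$$

Fix $l_0$ with $B(a_{l_0}-\beta)<1/e$. For large $n$ and all $j\ge0$, induction gives

$$Bz_{l_0+j}\le\max\{\exp(-\gamma^j),\,2BC\delta_n\}.$$

Note that $\exp(-\gamma^{\kappa_n})=1/\log n$. So with $d_+=l_0+\lceil\kappa_n\rceil$ we get $z_{d_++1}=O(\delta_n)$, and $F(u_{d_++1})\to\Phi(b)$ by (10).

The error term in Proposition 3 is at most $d_+\exp(-n^{1-a_2+o(1)})\to0$. Hence LOND satisfies

$$\pi_i\ge\Phi(b)-o(1)\quad\text{uniformly over } d_+(L+N)<i\le n. \tag{12}$$

With looks at $N,\dots,d_+N$, the same holds with $L=0$.

**Step 2: the first $\kappa_n-O(1)$ stages are lost.** Set

$$y_1=\frac{1-\beta}2,\qquad y_{l+1}=\frac c2\,y_l^\gamma,\qquad t_l=n^{-\beta-y_l}.$$

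The $y_l$ decrease, so the $t_l$ increase. With $B'=(c/2)^{1/(\gamma-1)}<1$ we have $B'y_{l+1}=(B'y_l)^\gamma$, and therefore $y_{l+1}\ge(B'y_1)^{\gamma^l}$. Consequently there is an integer $d_-=\kappa_n-O(1)$ such that $y_{d_-+1}\ge(\log n)^{-1/2}$.

By (11), $F(t_l)\le e^Cn^{-2y_{l+1}}$. For $2\le l\le d_-$ and large $n$, it follows that

$$2\varepsilon(\log n)\sum_{j<l}F(t_j)\le2e^Cd_-(\log n)\,n^{-y_l}\,t_l\le\frac{t_l}2,$$

because $n^{-y_l}\le e^{-\sqrt{\log n}}$. Also $(\log n)/n\le t_1/2$. So (7) holds.

Summing the bound of Proposition 2 over the first $d_-$ stages gives, for any valid procedure,

$$\frac1n\sum_{i\le n_{d_-}}\pi_i\le d_-\Big(q+\frac1{\log n}\Big)+2d_-e^{C-2\sqrt{\log n}}\to0. \tag{13}$$

**Step 3: the remaining tests have average power at most $\Phi(b)$.** Consider any valid procedure. Let $A=\sum_{i\le n}\alpha_i$, and let $V$ be the number of false discoveries in $[n]$.

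Given the past, test $i$ yields a false discovery with probability $(1-\varepsilon)\alpha_i$. For large $n$ we have $(1-e^{-1})(1-\varepsilon)\ge1/2$, so successive conditioning gives $\mathbb E\,e^{A/2-V}\le1$. Hence

$$\mathbb P(A>8n\varepsilon,\ V\le2n\varepsilon)\le e^{-2n\varepsilon}.$$

Moreover,

$$\mathbb P(V>2n\varepsilon)\le\mathbb P(\mathrm{FDP}_n\ge\tfrac12)+\mathbb P(|\mathscr F_n|>2n\varepsilon)\le2q+o(1).$$

So $A\le8n\varepsilon$ with probability tending to $1$. In that case, at most $8n/\log n$ of the levels exceed $\varepsilon\log n$. By (10), uniformly over $I\subset[n]$,

$$\sum_{i\in I}\pi_i\le|I|\,\Phi(b)+o(n). \tag{14}$$

**Conclusion.** Note that $d_+N=o(n)$. If $K\ge d_+$, then (6), (12) and (14) give the limit $\bar\Phi(b)$. If $K+1\le d_-$, then (13) covers all of $[n]$, and $\mathrm{FNR}_n^*\to1$. This proves part 1.

Under delay $L$, take $n_l=\min(lL,n)$. By (12), the average power of LOND is at least $(1-d_+L/n)_+\Phi(b)-o(1)$. By (13) and (14), that of any valid procedure is at most $(1-d_-L/n)_+\Phi(b)+o(1)$. Since $d_\pm\sim\kappa_n$, both bounds tend to $(1-\rho)_+\Phi(b)$. Part 2 follows from (6). ∎

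## References

Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* 52. arXiv:2109.13601.

Arias-Castro, E. and S. Chen (2017). Distribution-free multiple testing. *Electronic Journal of Statistics* 11. arXiv:1604.07520.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B* 57, 289–300.

Chen, S. and E. Arias-Castro (2017). Sequential multiple testing. arXiv:1705.10190. Journal version: On the power of some sequential multiple testing procedures, *Annals of the Institute of Statistical Mathematics* 73, 311–336.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.

Foster, D. P. and R. A. Stine (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B* 70, 429–444.

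Genovese, C. and L. Wasserman (2002). Operating characteristics and extensions of the false discovery rate procedure. *Journal of the Royal Statistical Society B* 64, 499–517.

Hao, Q., K. Zhou, F. Kong, and H. Wei (2026). A regret perspective on online multiple testing. arXiv:2605.13916.

Javanmard, A. and A. Montanari (2015). On online control of false discovery rate. arXiv:1502.06197.

Javanmard, A. and A. Montanari (2018). Online rules for control of false discovery rate and false discovery exceedance. *Annals of Statistics* 46, 526–554.

Perchet, V., P. Rigollet, S. Chassang, and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44, 660–681.

Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

Ramdas, A., F. Yang, M. J. Wainwright, and M. I. Jordan (2017). Online control of the false discovery rate with decaying memory. *Advances in Neural Information Processing Systems* 30.

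Tian, J. and A. Ramdas (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. arXiv:1905.11465.

Zrnic, T., D. Jiang, A. Ramdas, and M. I. Jordan (2020). The power of batching in multiple hypothesis testing. *Proceedings of AISTATS*.

Zrnic, T., A. Ramdas, and M. I. Jordan (2021). Asynchronous online testing of multiple hypotheses. *Journal of Machine Learning Research* 22. arXiv:1812.05068.
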